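# THE BOX METHOD FOR LINEAR PROGRAMMING: HOW MANY MINIMUM-WEIGHT BASES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box method of Zikan and Cottle subdivides the space of decision variables into cells on which the minimum-weight basis is constant. For $m$ inequalities with unit normals spanning $R^n$, $n\ge2$, the largest possible number of cells is shown to lie between $(m/4n)^{n-1}$ and $(Cm/n)^{n-1}$, where $C$ is an absolute constant. For every choice of the method's parameters, the lower bound is attained by the bases used in a single exact run on a suitable problem with real data. If $n$ is fixed and every $r$ normals are linearly independent, where $2\le r\le n$, then the largest subdivision has $\Theta(m^{n-\lfloor r/2\rfloor})$ cells and the same order of faces.

## 1. Introduction.

The simplex method is confined to the vertices of the feasible region. For $m$ inequalities in a fixed number $n$ of variables there are $O(m^{\lfloor n/2\rfloor})$ of these [McMullen (1970)]. Amenta and Ziegler (1999), extending Klee and Minty (1972), showed that simplex paths can have this order of length. The box method of Zikan and Cottle (1987) also works with bases, but it travels through the interior. At each iterate it selects $n$ linearly independent constraints of least total slack, and the point they determine need not be feasible. Zikan and Cottle proved that the method is finite when its limit is nondegenerate, and that these *minimum-weight bases* induce a finite subdivision of $R^n$. They estimated neither the size of the subdivision nor the number of bases needed in a run.

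The subdivision is an instance of parametric matroid optimization. For one parameter, the worst case was determined by Dey (1998) and Eppstein (1998). For $p$ parameters, Onn (2003) and Hausbrandt and Ruzika (2025) give the bound $O(m^{2p})$. Here the rank and the number of parameters both equal $n$, so this is weaker than the trivial bound $\binom mn$. When every $n$ constraint normals are independent, the basis consists of the $n$ smallest slacks, and the bound of Clarkson and Shor (1989) on $k$-sets gives $O(m^{\lceil n/2\rceil})$ cells. That hypothesis, however, excludes the linear dependences for which the minimum-weight basis was devised.

This paper shows that, under the assumptions of Zikan and Cottle, the correct exponent is $n-1$ for every $n\ge2$. The lower bound comes from one run of the algorithm, carried out in exact arithmetic on real data. The problem has no redundant constraints and has a nondegenerate optimal vertex. Thus, in fixed dimension $n\ge3$, the finite termination theorem cannot be strengthened to bound the number of bases used by a constant multiple of the number of vertices. The matching upper bound applies to the entire subdivision. It depends on the normalization of the rows, without which the exponent would be $n$.

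The algorithm and the subdivision are recalled in Section 2. The example is constructed in Section 3, and the upper bounds are proved in Section 4. Section 5 completes the determination of the exponent when every $r$ rows are independent.

## 2. Formulation, Assumptions, and Preliminaries.

Consider the linear program

$$\text{maximize } c^{\mathrm T}x\quad\text{subject to } Ax\le b,\tag{1}$$

with feasible region $X$. The rows of $A$ are denoted $A_i$, and $n\ge2$ throughout. The assumptions of Zikan and Cottle are these:

(A1) $A\in R^{m\times n}$ and $m\ge n$;

(A2) $A$ has rank $n$;

(A3) every row of $A$ has Euclidean length 1;

(A4) the starting point $x^0$ satisfies $Ax^0<b$;

(A5) $\{x\in X:c^{\mathrm T}x\ge c^{\mathrm T}x^0\}$ is bounded.

The *weight* of row $i$ at $x\in R^n$ is its slack $w_i(x)=b_i-A_ix$. A *basis* is the index set of $n$ linearly independent rows. Let $f(x)$ be the least total weight of a basis, and let $\mathcal B(x)$ be the set of bases attaining it. The *faces* of the minimum-weight subdivision are the polyhedra

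$$T(x)=\{y:\mathcal B(x)\subseteq\mathcal B(y)\}.$$

They are the projections of the faces of the graph of the concave function $f$. Those of dimension $n$ are called *cells*. A basis is *exposed* at $x$ if it is the only member of $\mathcal B(x)$. Distinct exposed bases belong to distinct cells.

For any weights $w_i$ and any real $\tau$, put

$$F(\tau)=\operatorname{span}\{A_i:w_i<\tau\},\qquad G(\tau)=\{i:w_i=\tau,\ A_i\notin F(\tau)\}.\tag{2}$$

The greedy algorithm gives the following description. The minimum-weight bases are exactly the sets formed by taking, from each $G(\tau)$, a maximal subset whose rows are independent modulo $F(\tau)$.

The method has a step fraction $0<\theta<1$ and an asymmetry parameter $\mu\ge1$. The choice $\mu=1$ gives the original symmetric boxes.

### Algorithm I: The Box Method

**Step 1.** At the interior point $x^k$, choose $E\in\mathcal B(x^k)$ and find the multipliers in $c^{\mathrm T}=\sum_{i\in E}\tilde c_iA_i$.

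**Step 2.** Determine $z$ from the following equations, one for each $i\in E$: $A_iz=w_i(x^k)$ if $\tilde c_i\ge0$, and $A_iz=-\mu w_i(x^k)$ otherwise.

**Step 3.** Put $\rho=\min\{w_i(x^k)/A_iz:A_iz>0\}$.

**Step 4.** If $\rho=1$ and $\tilde c\ge0$, stop with the optimal solution $x^k+z$. Otherwise put $x^{k+1}=x^k+\theta\rho z$ and repeat.

Arithmetic is exact, and no additional stopping tolerance is used.

## 3. A Run with Many Bases.

In the example, each of $\log x_2,\dots,\log x_n$ moves at one of two nearly constant velocities. The last of them falls steadily. Each of the others is steered by the next and sweeps its range many times during one sweep of the next. The nesting is in the spirit of Klee and Minty (1972). The additional difficulty is that all coordinates move at every iteration, and in general they rise and fall at different speeds. The resulting drift has to be cancelled.

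An idealized motion is described first. Fix an integer $N\ge2$ and put

$$\alpha=\log(1+\mu\theta),\quad \beta=-\log(1-\theta),\quad \lambda=\max\{\alpha/\beta,\beta/\alpha\},\quad \Lambda=N+(N-1)\lambda .$$

A *path* is a continuous function of time with finitely many linear pieces, each of slope $\alpha$ or $-\beta$. It *turns* where its slope changes.

The *pattern with unit* $\ell>0$ is the following division of the real line into at most $3N-2$ intervals. The *copying* intervals are

$$I_i=[p_i,p_i+\ell],\qquad p_i=(i-1)(1+\lambda)\ell,\qquad i=1,\dots,N,$$

except that $I_1$ is extended to $-\infty$ and $I_N$ to $+\infty$. Note that $p_N+\ell=\Lambda\ell$. Each gap between copying intervals is split into a *reversing* interval of length $\ell$ and a *neutral* interval of length $(\lambda-1)\ell$. The latter is omitted if $\lambda=1$. The reversing interval is the lower part of the gap if $\alpha\le\beta$, and the upper part otherwise.

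The *follower* of a path $y$ is the path $\hat y$ with $\hat y(0)=\ell$ that moves as follows.

- While $y$ is in a copying interval, $\hat y$ moves in the same direction as $y$.
- While $y$ is in a reversing interval, $\hat y$ moves in the opposite direction.
- While $y$ is in a neutral interval, $\hat y$ rises if $\alpha\le\beta$ and falls otherwise.

**Lemma 1.** *Suppose $y(0)=\Lambda\ell$ and $y$ never turns at a value in $(0,\Lambda\ell)$. Then $\hat y=y-p_i$ whenever $y\in I_i$, and $\hat y$ never turns at a value in $(0,\ell)$.*

**Proof.** The identity holds initially and persists while $y$ stays in a copying interval. The path $y$ cannot turn in a closed gap. During a crossing of a gap, $\hat y$ moves monotonically between the successive values shown below.

| | $y$ crosses upward | $y$ crosses downward |
|---|---|---|
| $\alpha\le\beta$ | $\ell,\ (1-\lambda)\ell,\ 0$ | $0,\ \ell$ |
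| $\alpha>\beta$ | $\ell,\ 0$ | $0,\ \lambda\ell,\ \ell$ |

To verify the first row, note that an upward crossing makes $\hat y$ fall for time $\ell/\alpha$ and then rise for time $(\lambda-1)\ell/\alpha$. A downward crossing makes it rise for time $\lambda\ell/\beta$. The second row follows by interchanging up and down. In every case the identity holds on entry to the next copying interval.

The values in the table lie outside $(0,\ell)$. Any other turn of $\hat y$ occurs at a turn of $y$, where the identity gives $\hat y\le0$ or $\hat y\ge\ell$. ■

Put $L_l=\Lambda^{l-1}$ and $\bar t=L_n/\beta$. To each *level* $l=2,\dots,n$ assign the pattern with unit $L_{l-1}$. On $[0,\bar t\,]$ define $y_n(t)=L_n-\beta t$. For $l=n,\dots,3$, let $y_{l-1}$ be the follower of $y_l$ in the pattern of level $l$. By induction, Lemma 1 applies to each of these pairs.

**Lemma 2.** *(i) For every $(i_2,\dots,i_n)\in\{1,\dots,N\}^{n-1}$, there is a time at which each $y_l$ is interior to the copying interval $I_{i_l}$ of its level.*

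*(ii) The inequalities $y_l(t)\le L_{l-1}$, $l=2,\dots,n$, all hold if and only if $t\ge\bar t-1/\beta$.*

**Proof.** Suppose $y_l$ falls steadily from $L_l$ to 0 during some time interval, as $y_n$ does. During a subinterval it falls from $p_{i_l}+L_{l-1}$ to $p_{i_l}$. If $l\ge3$, Lemma 1 shows that $y_{l-1}$ meanwhile falls steadily from $L_{l-1}$ to 0. Downward induction gives (i).

If $l\ge3$ and $y_l\le L_{l-1}$, then $y_{l-1}=y_l$ by Lemma 1. Hence the inequalities in (ii) are together equivalent to $y_n\le L_1=1$. ■

The linear program can now be defined. Number all the intervals of a pattern $1,\dots,J$ from left to right, and let $\tau_{l,1}<\dots<\tau_{l,J-1}$ be the breakpoints at level $l$. In particular, $\tau_{l,1}=L_{l-1}$. For a small $h>0$, put

$$K=L_n+(\alpha+\beta+1)\bar t,\qquad H_l=(2K+1)l,\qquad \xi_{l,j}=\exp\big((H_l+\tau_{l,j})/h\big).$$

The constraints are $w_0(x)=x_1\ge0$ and, for $2\le l\le n$ and $1\le j\le J$,

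$$w_{l,j}(x)=b_{l,j}+(1-jh)x_l+h\kappa_{l,j}x_{l-1}-d_{l,j}x_1\ge0,\qquad b_{l,j}=h\sum_{i<j}\xi_{l,i}.\tag{3}$$

Here $\kappa_{2,j}=0$. For $l\ge3$, $\kappa_{l,j}$ is $-1$, $1$, or $0$ according as interval $j$ is copying, reversing, or neutral. The number $d_{l,j}>0$ is chosen so that (A3) holds, which gives $d_{l,j}=(1+o(1))\sqrt{2jh}$.

In this section, asymptotic notation refers to $h\to0$ with $n,N,\theta,\mu$ fixed. Lemmas 3–5 are asserted for all sufficiently small $h$.

The objective is $c=-\gamma$, where $\gamma_1=\gamma_n=1$ and, for $2\le l<n$,

$$\gamma_l=\begin{cases}-h^{2(n-l)}&\text{if }\alpha\le\beta,\\ \phantom{-}h^{2(n-l)}&\text{if }\alpha>\beta.\end{cases}$$

A set consisting of row 0 and one row $(l,j_l)$ from each level has a nonsingular triangular matrix. It will be called a *transversal* basis, and its multipliers will be denoted $\tilde c_1,\dots,\tilde c_n$. Let $E^*$ be the transversal basis with all $j_l=1$.

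**Lemma 3.** *For every transversal basis, $\tilde c_1>0$ and $\tilde c_n>0$. For $2\le l<n$, the sign of $\tilde c_l$ is that of $\tilde c_{l+1}$, $-\tilde c_{l+1}$, or $\gamma_l$ according as interval $j_{l+1}$ is copying, reversing, or neutral. A transversal basis passes the stopping test if and only if it is $E^*$. The origin is the unique optimal solution and is nondegenerate, and* (A5) *holds for every starting point.*

**Proof.** The multipliers satisfy

$$(1-j_nh)\tilde c_n=1,\qquad (1-j_lh)\tilde c_l=\gamma_l-h\kappa_{l+1,j_{l+1}}\tilde c_{l+1}\quad(2\le l<n),$$

$$\tilde c_1=1+\sum_{l\ge2}d_{l,j_l}\tilde c_l .$$

If $|\tilde c_{l+1}|\ge h^{2(n-l-1)}$, then $h|\tilde c_{l+1}|\ge2|\gamma_l|$. This gives the stated sign and also $|\tilde c_l|\ge h^{2(n-l)}$, so the sign rule follows by downward induction. The multipliers are bounded as $h\to0$, whence $\tilde c_1=1+o(1)$.

The stopping test is passed exactly when the multipliers are nonnegative and the basic solution is feasible. For a transversal basis other than $E^*$, let $l$ be least with $j_l>1$. Its basic solution has $x_1=\dots=x_{l-1}=0$ and $x_l<0$, and so violates row $(l,1)$.

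The basic solution of $E^*$ is the origin, where all other slacks are positive. Its multipliers are positive because interval 1 is copying. Thus $-c^{\mathrm T}x$ is a positive combination of the $n$ independent slacks in $E^*$. The remaining assertions follow. ■

For a positive vector $x$, write $Y_l=h\log x_l-H_l$. Define

$$\Omega=\{x>0:x_1\le1,\ |Y_l|\le K\text{ for }l=2,\dots,n\}.$$

**Lemma 4.** *The set $\Omega$ lies in the interior of $X$, and the following statements hold uniformly on $\Omega$.*

*(i) The minimum-weight bases are the transversal bases that take a lightest row from each level.*

*(ii) If $Y_l\ge\tau_{l,j}+h$, then $w_{l,j+1}<w_{l,j}$. If $Y_l\le\tau_{l,j}-h$, then $w_{l,j+1}>w_{l,j}$.*

*(iii) The update $x\mapsto x+\theta\rho z$ keeps $x_1$ in $(0,1]$. For $l\ge2$, it changes $\log x_l$ by $-\beta+o(1)$ if $\tilde c_l>0$, and by $\alpha+o(1)$ if $\tilde c_l<0$.*

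**Proof.** On $\Omega$ one has $x_{l-1}\le e^{-1/h}x_l$ for $l\ge2$. Therefore

$$w_{l,j}=b_{l,j}+\big(1-jh+O(e^{-1/h})\big)x_l.\tag{4}$$

Since $b_{l,j}\ge0=b_{l,1}$, the least weight at level $l$ is $(1+o(1))x_l$. It exceeds $w_0$ and is smaller than every weight at a higher level. The rows of level at most $l$ involve only $x_1,\dots,x_l$, so the greedy description gives (i).

Equation (4) also gives $w_{l,j+1}-w_{l,j}=h\big(\xi_{l,j}-(1+o(1))x_l\big)$, which proves (ii).

In Step 2, $z_1=-x_1$. Forward substitution gives $z_l=(-1+o(1))x_l$ if $\tilde c_l>0$, and $z_l=(\mu+o(1))x_l$ otherwise. Every row $i$ of level $l$ satisfies $A_iz=-z_l+o(x_l)$. Hence all ratios in Step 3 are at least $1-o(1)$. Row 0 has ratio 1, so $1-o(1)\le\rho\le1$, and (iii) follows. ■

**Lemma 5.** *No constraint is redundant.*

**Proof.** To violate row 0 alone, take $x_1=-1$ and choose $x_2,\dots,x_n$ successively large enough.

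For row $(l,j)$, put $x_1=\xi_{l,j-1}$ if $j>1$, and $x_1=1$ if $j=1$. Give $x_2,\dots,x_l$ in turn the least values permitted by their levels. By induction these values are $O(\sqrt h)\,x_1$ in magnitude. Row $(l,i)$ then imposes on $x_l$ the lower bound $(\sqrt{2i}+o(1))\sqrt h\,x_1$ if $i\le j$. It imposes a negative lower bound if $i>j$, because $h\xi_{l,j}/x_1\to\infty$.

Thus $(l,j)$ is the only tight row of its level. Decrease $x_l$ slightly and choose the later coordinates successively large enough. Only row $(l,j)$ is violated. ■

**Theorem 1.** *Let $m\ge n\ge2$, $0<\theta<1$, and $\mu\ge1$. There are a problem* (1) *with at most $m$ constraints and a point $x^0$, satisfying* (A1)–(A5)*, such that:*

*(i) no constraint is redundant, and the optimal solution is unique and nondegenerate;*

*(ii) however ties are broken, Algorithm I stops at the optimal solution after using at least $(m/4n)^{n-1}$ different bases that are exposed at interior points of $X$.*

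**Proof.** Put $u=(m-1)/(n-1)$ and $N=\lfloor(u+2)/3\rfloor$. Then

$$N\ge u/4\ge m/4n\qquad\text{and}\qquad 1+(n-1)(3N-2)\le m.$$

If $N=1$, it suffices to maximize $-\sum x_l$ over $x\ge0$. Otherwise use the problem above, starting at the point with $x_1=1$ and $Y_l=L_l$ for $l\ge2$. Lemmas 3–5 give (i) and the assumptions.

Disable the stopping test for the moment. By Lemma 4, a step from $\Omega$ changes each $Y_l$ by at most $h(\alpha+\beta+1)$. The choice of $K$ therefore keeps $x^k$ in $\Omega$ for $k\le\bar t/h$. For $t\in[0,\bar t\,]$ and $k=\lfloor t/h\rfloor$, put

$$Y_l^h(t)=h\log x_l^k-H_l,\qquad v_l^h(t)=\log(x_l^{k+1}/x_l^k).$$

Let $h\to0$, with arbitrary choices among ties. It will be shown by downward induction on $l$ that

$$v_l^h(t)\to y_l'(t)\text{ for all but finitely many }t,\qquad Y_l^h\to y_l\text{ uniformly}.\tag{5}$$

The functions $v_l^h$ are uniformly bounded, and $Y_l^h(t)=L_l+\int_0^t v_l^h+O(h)$. So the first assertion in (5) implies the second, by bounded convergence. For $l=n$, the first holds because $\tilde c_n>0$.

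Suppose (5) holds for some $l\ge3$. For all but finitely many $t$, the value $y_l(t)$ is interior to an interval $j$ of its pattern and $v_l^h(t)\to y_l'(t)$. At such a time, for small $h$, Lemma 4 shows that $j_l=j$. It also shows that $\tilde c_l<0$ exactly when $y_l$ is rising. The sign rule of Lemma 3 is then the rule defining the follower. Hence $v_{l-1}^h(t)\to y_{l-1}'(t)$, and the induction is complete.

For each of the $N^{n-1}$ tuples in Lemma 2(i), fix a time $t$ as described there. By (5) and Lemma 4, for small $h$ the corresponding transversal basis is exposed at iterate $\lfloor t/h\rfloor$. These bases are distinct, and one of them is $E^*$.

It remains to restore the stopping test. Let $t'$ be the latest of the chosen times for tuples other than $(1,\dots,1)$. Lemma 2(ii) gives $t'<\bar t-1/\beta$, so $\max_l\,(y_l-\tau_{l,1})$ has a positive minimum on $[0,t']$. By (5) and Lemma 4(ii), for small $h$ the basis $E^*$ does not have minimum weight at any iterate $k\le t'/h$. By Lemma 3, the algorithm therefore uses all the other chosen bases before it stops. It stops on first using $E^*$. ■

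**Remark.** The data depend on $\theta$ and $\mu$ and are real numbers of widely different magnitudes. The theorem is a bound in terms of $m$ and $n$. It makes no assertion about encoding length.

## 4. Upper Bounds.

This section uses only (A1)–(A3). The argument adapts two known devices. The first is to charge a vertex to the smaller of two sign classes, as in the proof of the asymptotic upper bound theorem by Seidel (1995); see also Clarkson (1993) on local minima of arrangements. The second is the triangular-matrix method for set-pair inequalities, developed by Lovász (1977) and Frankl (1982). Here it limits the number of objects that receive the same charge.

Among rows with the same normal, keep only one, having the least $b_i$. This does not change $f$. By (A3), each remaining row is parallel to at most one other.

Put $u_i=(-A_i,b_i)\in R^{n+1}$ and

$$P=\operatorname{conv}\Big\{\sum_{i\in E}u_i:E\text{ is a basis}\Big\}.$$

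The face of $P$ minimizing the linear form $(x,1)$ determines $\mathcal B(x)$. Hence the subdivision has no more faces than $P$ (counting $P$ itself), and no more cells than $P$ has vertices.

If polytopes converge to a polytope in the Hausdorff metric, then eventually they have at least as many faces of each dimension as the limit [Eggleston, Grünbaum, and Klee (1964)]. It therefore suffices to bound the face numbers of $P$ after perturbing the $u_i$ so that their coordinates are algebraically independent. The rows $A_i$, which determine the bases, are *not* perturbed.

A nonzero $\eta\in R^{n+1}$ defines weights $w_i=\eta\cdot u_i$ and hence the sets in (2). Call $G(\tau)$ a *tie* if its rows are dependent modulo $F(\tau)$. A tie has at least two members. Let $G_1,\dots,G_s$ be the ties of $\eta$, and let $W$ be the span of the differences $u_i-u_j$ with $i$ and $j$ in a common tie.

**Lemma 6.** *The face of $P$ minimizing $\eta$ has at most $2^n$ vertices. If it has dimension $n$, then*

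$$W=\eta^\perp\qquad\text{and}\qquad\sum_t|G_t|=n+s.\tag{6}$$

*If every $r$ rows of $A$ are independent, where $1\le r\le n$, then $s\le n-r+1$.*

**Proof.** Put $D=\sum_t(|G_t|-1)$. The ties are disjoint and the $u_i$ are generic, so $\dim W=\min\{D,n+1\}$. Since $W\subseteq\eta^\perp$, it follows that $\dim W=D\le n$.

A minimum-weight basis contains every set $G(\tau)$ that is not a tie, and a fixed number of members of each tie. Thus there are at most $2^D$ such bases, and the face lies in a translate of $W$. This proves the first two assertions.

The rows no heavier than the lightest tie are dependent. If every $r$ rows are independent, these rows span at least $r$ dimensions. Every heavier tie adds at least one dimension, so $r+s-1\le n$. ■

If $\dim P\le n$, then $P$ has at most $2^n$ vertices by Lemma 6, and the bounds of Theorem 2 below are immediate. Suppose therefore that $\dim P=n+1$. Let $\Phi_s$ be the number of facets whose inner normal has $s$ ties. Let $S(a,s)$ be the number of partitions of an $a$-element set into $s$ nonempty parts.

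**Lemma 7.** *For $1\le s\le n$,*

$$\Phi_s\le2^{n+2}(n-s+1)^n\sum_{a=s}^{\lfloor(n+s)/2\rfloor}\binom ma S(a,s).\tag{7}$$

*Moreover, $\Phi_n$ is at most four times the number of vertices of $P$.*

**Proof.** Fix generic vectors $v,g\in R^{n+1}$, and scale each inner facet normal $\eta$ so that $\eta\cdot v=\pm1$. By (6), there is a unique representation

$$g=\omega_0v+\sum_t\sum_{i\in G_t}\omega_iu_i,\qquad\sum_{i\in G_t}\omega_i=0\quad(t=1,\dots,s).$$

Each $\omega_i$ is a nonzero linear function of $g$, so all of them may be assumed nonzero. Choose $\varepsilon=\pm1$ so that at most half of the $n+s$ tied indices have $\varepsilon\omega_i>0$. Put

$$Q_t=\{i\in G_t:\varepsilon\omega_i>0\},\qquad R_t=G_t\setminus Q_t .$$

Both sets are nonempty. Put $q_t=\min Q_t$, and number the ties in increasing order of $q_t$. Define the *type* of the facet to be

$$\big(\eta\cdot v,\ \varepsilon,\ Q_1,\dots,Q_s,\ |R_1|,\dots,|R_s|\big).$$

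With $a=\sum|Q_t|$, one has $s\le a\le(n+s)/2$ and $\sum|R_t|=n+s-a\le n$. For given $a$ there are at most $4\cdot2^n\binom maS(a,s)$ types. To prove (7), it suffices to show that each type has at most $(n-s+1)^n$ facets.

List the facets of one type in nondecreasing order of $\varepsilon g\cdot\eta$. Let $\eta$ precede $\eta'$, and use primes for the objects belonging to $\eta'$. The weights $w$ are constant on each $G_t$, and the weights $w'$ are constant on each $Q_t$. Consequently

$$0\le\varepsilon g\cdot(\eta'-\eta)=\sum_t\sum_{i\in G_t}\varepsilon\omega_iw_i'=\sum_t\sum_{i\in R_t}|\omega_i|\,(w'_{q_t}-w'_i).$$

If all terms of the last sum vanished, $\eta'$ would be orthogonal to $W$, and the scaling would force $\eta'=\eta$. Therefore

$$w_i'<w'_{q_t}\quad\text{for some }t\text{ and some }i\in R_t.\tag{8}$$

Let $\tau_t$ be the common weight on $G_t$. For $i\in G_t$,

$$A_i\notin F(\tau_t)+\operatorname{span}\{A_{q_j}:j\ne t\}.\tag{9}$$

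Indeed, the rows $A_{q_j}$ from lighter ties already lie in $F(\tau_t)$. If a representation of $A_i$ involved rows from heavier ties, the heaviest of them would be spanned by strictly lighter rows, contrary to (2). If it involved none, $A_i$ would lie in $F(\tau_t)$, again contrary to (2).

In particular, the rows $A_{q_t}$ are independent. So the spaces

$$V_t=\{\varphi\in R^n:A_{q_j}\varphi=0\text{ for all }j\ne t\}$$

have dimension $n-s+1$, and they depend only on the type. By (9), for each facet one can choose $\varphi_t\in V_t$, orthogonal to $F(\tau_t)$, such that $A_i\varphi_t\ne0$ for all $i\in R_t$.

Consider the square matrix, indexed by the facets of the type, with entries

$$M(\eta',\eta)=\prod_t\prod_{i\in R_t}A_i\varphi_t' .$$

Its diagonal entries are nonzero. By (8), the entry vanishes when $\eta$ precedes $\eta'$. Thus $M$ is nonsingular. On the other hand, each entry is the value of a linear functional, depending only on $\eta$, at the tensor

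$$\bigotimes_t(\varphi_t')^{\otimes|R_t|}\in\bigotimes_tV_t^{\otimes|R_t|}.$$

This space has dimension at most $(n-s+1)^n$, which bounds the order of $M$. Inequality (7) follows.

If $s=n$, every tie has two members and contributes one member to each minimum-weight basis. The facet is then a sum of $n$ segments with independent directions, and $\sum_tu_{q_t}$ is one of its vertices. By genericity this vertex determines $\{q_1,\dots,q_n\}$, and so it determines the type up to the two signs. Each type has at most one facet. ■

**Theorem 2.** *Assume* (A1)–(A3) *and $n\ge2$.*

*(i) The minimum-weight subdivision has at most $(Cm/n)^{n-1}$ cells, where $C$ is an absolute constant.*

*(ii) For fixed $n$, it has $O(m^{n-1})$ faces in all.*

*(iii) For fixed $n$, if every $r$ rows are independent and $2\le r\le n$, it has $O(m^{n-\lfloor r/2\rfloor})$ faces in all.*

**Proof.** By Lemma 6, the number of faces of a facet of $P$ is bounded in terms of $n$. Under the hypothesis of (iii), $s\le n-r+1$. So in (7),

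$$a\le\lfloor(2n-r+1)/2\rfloor=n-\lfloor r/2\rfloor.$$

This proves (iii).

For (i), suppose first that no two rows are parallel, so that $s\le n-1$. It will be shown that $P$ has at most

$$4n^3(24e)^n(m/n)^{n-1}\tag{10}$$

vertices. If $m<n^23^n$, this follows from $\binom mn\le(em/n)^n$.

Otherwise write $a=n-j$ in (7). Then $j\ge1$ and $s\ge n-2j$. Hence

$$n-s+1\le3^j,\qquad S(a,s)\le\binom as s^{a-s}\le2^nn^j,\qquad\binom ma\le\frac{m^an^j}{n!}\le e^n(m/n)^{n-j}.$$

The contribution of each pair $(s,a)$ is therefore at most

$$4(4e)^n(m/n)^n\,(n^23^n/m)^j\le4n(12e)^n(m/n)^{n-1}.$$

There are at most $n^2$ pairs, and each facet has at most $2^n$ vertices. This gives (10).

If parallel pairs are present, delete one row of each pair independently at random. The rank is unchanged. Each basis survives with probability at least $2^{-n}$, and a surviving vertex of $P$ is a vertex of the smaller polytope. Thus the number of vertices of $P$ is at most $2^n$ times (10). Since $n\ge2$, assertion (i) follows.

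Finally, (7) gives $\Phi_s=O(m^{n-1})$ for $s<n$. The last assertion of Lemma 7 and the vertex bound just proved give the same estimate for $\Phi_n$. This proves (ii). ■

**Corollary.** *Let $m\ge n\ge2$, $0<\theta<1$, and $\mu\ge1$. Suppose Step 1 uses the greedy algorithm and orders rows of equal weight by index. Over all problems with at most $m$ constraints satisfying* (A1)–(A5)*, the largest number of different bases used in one run lies between $(m/4n)^{n-1}$ and $(Cm/n)^{n-1}$.*

**Proof.** The lower bound is Theorem 1. For the upper bound, choose one iterate for each of the finitely many bases used. Replace $b_i$ by $b_i+i\delta$. For small $\delta>0$, each of these bases is exposed at its chosen point. Apply Theorem 2(i) to the new system. ■

**Remark.** Assumption (A3) cannot be omitted from Theorem 2. Take the $nN$ weights $j^2/2-jx_l$, where $1\le j\le N$ and $1\le l\le n$. A different basis is exposed at each point of $\{1,\dots,N\}^n$, so there are $(m/n)^n$ cells.

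## 5. Subdivisions with Independent Rows.

This section shows that every exponent in Theorem 2(iii) is attained. The starting point is a variant of the neighborly moment-curve construction of Gale (1963), adjusted to have unit normals.

**Lemma 8.** *For $m\ge r\ge2$, there is a system of $m$ unit rows in $R^r$, every $r$ of them independent, with at least $2^{-r-1}\binom m{\lceil r/2\rceil}$ exposed bases.*

**Proof.** Let $\nu(t)=(1+t^2+\dots+t^{2r-2})^{1/2}$. This analytic function is not a polynomial, since $\nu^2$ has simple complex roots. Choose a closed interval $I$ on which neither $\nu^{(r)}$ nor $\nu^{(r+1)}$ has a zero. For $m$ distinct interior points $t$ of $I$, take

$$A_t=(1,t,\dots,t^{r-1})/\nu(t),\qquad b_t=t^r/\nu(t).$$

Any $r$ rows form a scaled Vandermonde matrix and so are independent.

Let $V$ be the span of $1,t,\dots,t^{r-1},\nu$. By Rolle's theorem, a nonzero member of $V$ has at most $r$ zeros in $I$, counted with multiplicity. Likewise, $t^r-v(t)$ has at most $r+1$ zeros for each $v\in V$. The first fact shows that Hermite interpolation with $r+1$ conditions is solvable in $V$.

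Let $Z$ be a set of $\lceil r/2\rceil$ of the chosen points. Choose $v\in V$ so that $g(t)=t^r-v(t)$ has a double zero at each point of $Z$. If $r$ is even, require also a zero at the left end of $I$. These exhaust the zeros of $g$, so $g$ has one sign at all the other chosen points.

Now $g(t)/\nu(t)=b_t-A_tx-\tau$ for some $x$ and $\tau$. If the sign is positive, the rows of $Z$ are strictly lighter than all others at $x$. If it is negative, the same is true at $-x$ for the system with right-hand side $-b$. One of the two systems therefore serves for at least half of the sets $Z$.

For each such $Z$, move to a nearby point where all weights are distinct. The basis exposed there contains $Z$. Since a basis has $2^r$ subsets, the bound follows. ■

**Lemma 9.** *Let $r\le n$, and suppose a system of unit rows of rank $n$ in $R^n$, every $r$ of them independent, has $q$ exposed bases. For every $N\ge1$, there is a system of unit rows of rank $n+1$ in $R^{n+1}$, every $r$ of them independent, with $N$ more rows and at least $Nq$ exposed bases.*

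**Proof.** Append a zero coordinate to the old rows. Add unit rows $(g_j,s_j)$, $j=1,\dots,N$, with distinct $s_j\in(0,1)$. Choose each one outside every span of $r-1$ earlier rows. Give new row $j$ the right-hand side $M(1+s_j^2/2)$.

For each old exposed basis, fix a point $x$ exposing it. At $(x,Ms_i)$, the old weights are unchanged, and new row $j$ has weight

$$M\big(1-\tfrac12s_i^2+\tfrac12(s_j-s_i)^2\big)-g_jx.$$

Take $M$ large enough for all the finitely many pairs $(x,i)$. Then every new row is heavier than every old row, and $i$ is the unique lightest new row. The old basis together with $i$ is therefore exposed. ■

**Theorem 3.** *Fix $2\le r\le n$. Among systems of $m$ inequalities that satisfy* (A1)–(A4) *and have every $r$ rows independent, the largest number of cells and the largest number of faces are both $\Theta(m^{n-\lfloor r/2\rfloor})$. The lower bound holds even if only cells meeting the interior of $X$ are counted, no constraint is redundant, and every vertex of $X$ is nondegenerate.*

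**Proof.** The upper bound is Theorem 2(iii).

Divide $m$ into $n-r+1$ nearly equal parts. Use one part in Lemma 8 and the others in $n-r$ applications of Lemma 9. The number of exposed bases is at least a positive constant times

$$m^{\lceil r/2\rceil+n-r}=m^{n-\lfloor r/2\rfloor}.$$

Fix an exposing point for each of them.

Add a large constant $M$ to every $b_i$. This leaves the subdivision unchanged and puts all the exposing points in the interior of $X$. Since the rows are distinct unit vectors, the point $(b_i+M)A_i^{\mathrm T}$ satisfies constraint $i$ with equality and, for large $M$, all the others strictly. Hence no constraint is redundant. A sufficiently small generic perturbation of the right-hand side preserves these properties and makes every vertex nondegenerate. ■
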